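\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Large-Scale Distributed Clustering with Zero Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the duality gap that arises when a clustering problem with $N$ samples is decomposed over $K$ database hosts. Ma asserted that the gap of the Dantzig-Wolfe decomposition vanishes as $N$ grows. We show that this fails for the original dual, and that a stronger conclusion holds once the multipliers may be piecewise quadratic functions of the local cluster means. The dual still splits into one subproblem per host. Consider a Gaussian mixture with a nondegenerate optimal clustering, whose components may overlap and may be divided unevenly among the hosts. A fixed partition then gives an expected gap of $O(K^2/N^2)$. A sample-dependent partition gives a gap of exactly zero with $O(1+\log K)$ pieces on average, independently of $N$. We prove that both orders are optimal for this class of duals.
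\end{abstract}

\section{Introduction}

Large data sets are often stored at several hosts and are too expensive to collect in one place. Lagrangian decomposition is a natural way to cluster them. A center processor announces multipliers, and each host solves a problem that involves only its own samples. The local values add up to a lower bound on the clustering cost. Since clustering is non-convex, this bound may fall short of the optimum. The difference is the duality gap.

Ma \cite{ma} proposed such a scheme for clustering by data compression. Its central step is a least-squares problem with prescribed cluster sizes and a separate metric for each cluster. The main theorem of \cite{ma} states, without a rate, that the duality gap of this problem tends to zero as the number of samples $N$ tends to infinity. This statement is false. In Section \ref{sec_examples}, the gap stays bounded away from zero both for bounded data and for Gaussian mixtures.

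Several general methods for controlling duality gaps are known. Estimates of Shapley-Folkman type \cite{aubin,udell,deyxu} need many more blocks than coupling constraints. Here the constraints outnumber the hosts. Another approach is to branch on the shared variables \cite{caroe}, which Hua, Shi and Cao \cite{hua} developed into a convergent algorithm for least-squares clustering. For random binary packing programs, Dey, Molinaro and Xu \cite{dmx} proved a quasi-polynomial bound on the size of the branching tree. Without decomposition, semidefinite relaxations certify optimal clusterings under separation conditions \cite{awasthi,iguchi}, and coresets give approximate solutions \cite{fiedler}.

The closest previous results strengthen the multipliers. Cifuentes, Dey and Xu \cite{cdx} obtain a decomposable dual with zero gap for binary shared variables, using possibly exponentially many multipliers. Zhang and Jiang \cite{zj} allow continuous variables. They prove strong duality for unrestricted nonlinear multipliers, and show that piecewise constant multipliers on some finite partition reach any positive tolerance. The idea of piecewise multipliers used below is theirs. However, their exact multipliers are built from the entire value functions of all hosts, whose complexity grows with $N$.

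In this paper, we show that an exact dual need not grow with $N$. We use multipliers that are quadratic on the cells cut out by $M$ simplices, so that each host receives $O(M)$ numbers. For Gaussian mixtures satisfying a regularity condition like that of Pollard \cite{pollard}, we prove the following in Theorems \ref{thm_main} and \ref{thm_lower}.
\begin{itemize}
\item One fixed partition gives an expected gap of $O(K^2/N^2)$, where $K$ is the number of hosts.
\item For every $N$, a sample-dependent partition with $\E M=O(1+\log K)$ gives zero gap.
\item Neither $K^2/N^2$ nor $\log K$ can be improved.
\end{itemize}
No separation of the clusters is assumed. To our knowledge, this is the first exact decomposition for overlapping clusters whose expected size is independent of $N$. For arbitrary data, we obtain weaker bounds in Theorem \ref{thm_all}. The dimension and the number of clusters are fixed throughout. As with the theorem of \cite{ma}, our results concern the value of the dual, not the time needed to solve it.

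The paper has the following plan. Section \ref{sec_dual} defines the decomposition. Section \ref{sec_vanishing} treats arbitrary data, and Section \ref{sec_zero} treats Gaussian mixtures. Section \ref{sec_lower} proves the lower bound. Examples and concluding remarks follow in Sections \ref{sec_examples} and \ref{sec_conclusion}.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, and $\partial$ for the subdifferential. A quadratic is a polynomial of degree at most two. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of the problem and of the mixture, but never on $N$, $K$, $M$ or the allocation of samples to hosts. A bound containing $C_q$ holds for every integer $q\ge1$.

\section{Clustering Problem and Decomposition}
\label{sec_dual}

The samples $x_1,\ldots,x_N\in\R^D$ are to be divided into $J\ge2$ clusters. There are $K\le N$ hosts, and host $k$ stores the samples indexed by $\cN_k$. As in \cite{ma}, we fix cluster fractions $p_i>0$ with sum one, orthogonal matrices $A_i$, and weights $\beta_{i1},\ldots,\beta_{iD}>0$. Let $\Omega$ be the set of arrays $a_{ni}\ge0$ with $\sum_i a_{ni}=1$. Let $\Omega_p$ be its subset on which $\sum_n a_{ni}=p_iN$ for all $i$. We set up the problem in three steps.

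In the first step, we rescale the cluster means $\mu_i$. Put $L_i=\operatorname{diag}(\beta_{i1},\ldots,\beta_{iD})^{1/2}A_i$ and $m=JD$. The means are encoded by the vector $z\in\R^m$ with blocks $z^{(i)}=\sqrt{p_i}L_i\mu_i$. Let $y_i(x)\in\R^m$ have $i$-th block $L_ix/\sqrt{p_i}$ and all other blocks zero. Define
\begin{align*}
c_i(x,z)=\left|L_ix-\frac{z^{(i)}}{\sqrt{p_i}}\right|^2,\qquad
\bar z(a)=\frac1N\sum_{n,i}a_{ni}y_i(x_n),\qquad
\cost(a,z)=\frac1N\sum_{n,i}a_{ni}c_i(x_n,z).
\end{align*}
Each host keeps a local copy $z_k$ of the means. The primal problem of \cite{ma} is
\begin{align*}
P^\ast=\min\ \frac1N\sum_{k=1}^K\sum_{n\in\cN_k}\sum_i a_{ni}c_i(x_n,z_k)
\qquad\text{subject to } a\in\Omega_p,\quad z_k=\bar z(a)\text{ for all }k.
\end{align*}
Expanding the squares gives
\begin{align}
\label{eq_square}
\cost(a,z)=\cost(a,\bar z(a))+|z-\bar z(a)|^2,\qquad a\in\Omega_p.
\end{align}

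In the second step, we define the dual. Let $\Pi=(S_1,\ldots,S_M)$ be a list of closed simplices in $\R^m$, and write $|\Pi|=M$. Its \emph{cells} are the sets $S_j\setminus\bigcup_{l<j}S_l$ and the complement of $\bigcup_jS_j$. The multipliers are a vector $\xi\in\R^m$ and functions $\nu_1,\ldots,\nu_J,g_1,\ldots,g_K$ that are quadratic on each cell and satisfy $\sum_kg_k(z)=\xi\cdot z$ for all $z$. Define
\begin{align*}
\cL_k(a,z)&=g_k(z)+\frac1N\sum_{n\in\cN_k}\sum_i
\Big[a_{ni}\big(c_i(x_n,z)-\xi\cdot y_i(x_n)\big)+\nu_i(z)(a_{ni}-p_i)\Big],\\
D_\Pi^\ast&=\sup_{\xi,\nu,g}\ \sum_{k=1}^K\ \inf_{a\in\Omega,\ z\in\R^m}\cL_k(a,z).
\end{align*}
The $k$-th infimum involves only the samples at host $k$. The dual value $D^\ast$ of \cite{ma} is obtained by restricting to constant $\nu_i$ and linear $g_k$. At a primal feasible point, the multiplier terms sum to zero. Hence
\begin{align*}
0\le D^\ast\le D_\Pi^\ast\le P^\ast.
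\end{align*}

In the third step, we eliminate $a$ by the usual correspondence between constrained assignments and weighted diagrams \cite{aha,fiedler}. Let $\lambda=(\lambda_1,\ldots,\lambda_{J-1})$, $\lambda_J=0$, and $\theta=(z,\lambda)\in\R^d$, where $d=m+J-1$. Define the scores and their maximum by
\begin{align*}
s_i(x;\theta)=2y_i(x)\cdot z-|L_ix|^2+\lambda_i-\sum_jp_j\lambda_j,\qquad
\psi(x;\theta)=\max_is_i(x;\theta).
\end{align*}
The scores are affine in $\theta$, so $\psi$ is convex in $\theta$. Moreover,
\begin{align}
\label{eq_coercive}
\psi(x;z,\lambda)\ge(\min_ip_i)\max_i|\lambda_i|+\min_is_i(x;z,0).
\end{align}
We let the index $k=0$ stand for the whole data set, $\cN_0=\{1,\ldots,N\}$, while sums over $k$ run from $1$ to $K$. Put
\begin{align*}
h_k(\theta)=\frac1N\sum_{n\in\cN_k}\psi(x_n;\theta),\qquad
F_0(z)=|z|^2-\min_\lambda h_0(z,\lambda).
\end{align*}
Linear programming duality and Eqn. \ref{eq_square} give
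\begin{align*}
F_0(z)=\min_{a\in\Omega_p}\cost(a,z),\qquad P^\ast=\min_zF_0(z).
\end{align*}
By complementary slackness, a minimizing $a$ assigns each sample only to clusters whose score is maximal at a minimizing $\lambda$.

\section{Vanishing Duality Gap}
\label{sec_vanishing}

In this section, the data are arbitrary and the constants depend only on $J$ and $D$. Put $\sigma^2=N^{-1}\sum_n\max_i|y_i(x_n)|^2$. Then $P^\ast\le F_0(0)\le\sigma^2$ and $|\bar z(a)|\le\sigma$.

We say that a subset of $\R^m$ is \emph{certified at level $v$} if there are an affine map $\lambda(z)$ and quadratics $u_1,\ldots,u_K$ such that, on this subset,
\begin{align*}
h_k(z,\lambda(z))\le u_k(z)\quad(1\le k\le K),\qquad |z|^2-\sum_ku_k(z)\ge v.
\end{align*}

\begin{lemma}
\label{lem_cert}
If all cells of $\Pi$ are certified at level $v$, then some choice of multipliers has dual value at least $v$.
\end{lemma}
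\begin{proof}
Let $w_k=|\cN_k|/N$ and $\xi=0$. On each cell, take $\nu_i(z)=-|z^{(i)}|^2/p_i-\lambda_i(z)$ and $g_k=u_k-w_k\sum_lu_l$. Then
\begin{align*}
\min_{a\in\Omega}\cL_k(a,z)=g_k(z)+w_k|z|^2-h_k(z,\lambda(z))\ge w_kv.
\end{align*}
Summing over $k$ proves the lemma.
\end{proof}

The next lemma adapts the simplicial bound of concave minimization \cite{horst}. The counting in its last part is in the spirit of \cite{inaba}.

\begin{lemma}
\label{lem_simplex}
\begin{enumerate}
\item[(a)] The set $\{|z|\ge3\sigma\}$ is certified at level $P^\ast$.
\item[(b)] A simplex with vertices $w_0,\ldots,w_m$ and diameter $r$ is certified at level $\min_jF_0(w_j)-r^2$.
\item[(c)] Let $S$ be a simplex, and let $\Lambda$ be a box containing a minimizer of $h_0(z,\cdot)$ for every $z\in S$. Suppose that all but $B$ samples have $\psi(x_n;\cdot)$ affine on $S\times\Lambda$. Then $S$ is a union of at most $C(B+1)^{d(m+1)}$ simplices certified at level $P^\ast$.
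\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\lambda=0$ and use $\psi(x;z,0)\le|z|^2/2+2\max_i|y_i(x)|^2$. This gives $|z|^2-\sum_ku_k=|z|^2/2-2\sigma^2\ge\sigma^2\ge P^\ast$.

For (b), let $\lambda^j$ minimize $h_0(w_j,\cdot)$, and let $\alpha_j$ be the barycentric coordinates of $z$. Take $\lambda(z)=\sum_j\alpha_j\lambda^j$ and $u_k(z)=\sum_j\alpha_jh_k(w_j,\lambda^j)$. Convexity gives $h_k(z,\lambda(z))\le u_k(z)$, and
\begin{align*}
|z|^2-\sum_ku_k(z)=\sum_j\alpha_j\big(F_0(w_j)-|w_j-z|^2\big).
\end{align*}
This proves (b). If $|z|^2-F_0(z)$ is affine on the simplex, then the left side equals $F_0(z)$, and the simplex is certified at level $P^\ast$.

For (c), the hyperplanes $s_i(x_n;\cdot)=s_j(x_n;\cdot)$ of the $B$ exceptional samples cut $S\times\Lambda$ into polytopes on which $h_0$ is affine. These have $V\le C(B+1)^d$ vertices in all. The epigraph of $h_0$ over $S\times\Lambda$ is therefore the convex hull of $V$ vertical rays. So is its projection, which is the epigraph of $|z|^2-F_0(z)$ over $S$. Hence $S$ is a union of polytopes on which this function is affine, with vertices among $V$ points. Triangulating them without new vertices gives at most $V^{m+1}$ simplices. The preceding remark applies to each of them.
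\end{proof}

\begin{theorem}
\label{thm_all}
Let $\bar\sigma\ge\sigma$ and $M\ge1$. There is a list $\Pi$ with $|\Pi|\le M$, depending only on $m$, $M$ and $\bar\sigma$, such that $P^\ast-D_\Pi^\ast\le C\bar\sigma^2M^{-2/m}$. There is also a data-dependent list with $|\Pi|\le CN^{d(m+1)}$ and $D_\Pi^\ast=P^\ast$.
\end{theorem}
\begin{proof}
Cover the ball $\{|z|\le3\bar\sigma\}$ by at most $M$ simplices of diameter at most $C\bar\sigma M^{-1/m}$, and apply Lemmas \ref{lem_cert} and \ref{lem_simplex}(a),(b). For the second claim, enclose the ball in one simplex and use Lemma \ref{lem_simplex}(c) with $B=N$. A suitable box exists by Eqn. \ref{eq_coercive}.
\end{proof}

For bounded data, the gap thus vanishes whenever $M$ tends to infinity, however slowly.

\section{Zero Duality Gap}
\label{sec_zero}

In this section, we remove the dependence of $M$ on $N$ for Gaussian mixtures. We use two classical inequalities.

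\begin{lemma}[Rosenthal \cite{rosenthal} and Esseen \cite{esseen} inequalities]
Let $Y$ be the sum of independent random vectors $Y_1,\ldots,Y_n$ in $\R^d$. With constants depending only on $q$ and $d$, and for all $r>0$,
\begin{align*}
\E|Y-\E Y|^{2q}&\le C_q\Big[\Big(\sum_j\E|Y_j|^2\Big)^q+\sum_j\E|Y_j|^{2q}\Big],\\
\sup_y\PP(|Y-y|\le r)&\le Cr^d\int_{|u|\le1/r}|\E e^{\mathrm{i}u\cdot Y}|\,du.
\end{align*}
\end{lemma}

Suppose that the $Y_j$ have uniformly bounded third moments and covariances at least $cI$. Taylor expansion gives $|\E e^{\mathrm{i}u\cdot Y_j}|\le e^{-c'|u|^2}$ for small $u$. Enlarging $r$ by a constant factor if necessary, we obtain
\begin{align}
\label{eq_smallball}
\sup_y\PP(|Y-y|\le r)\le C(r/\sqrt n)^d,\qquad r\ge1.
\end{align}

We now describe the model. Fix a mixture $\rho$ of finitely many nonsingular Gaussian distributions. The samples are independent, the law $\rho_n$ of $x_n$ is any mixture of the same components, and $N^{-1}\sum_n\rho_n=\rho$. The sets $\cN_k$ are fixed in advance. This covers identically distributed samples, as well as hosts that each observe a single component. Define
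\begin{align*}
h(\theta)=\int\psi(x;\theta)\,d\rho(x),\qquad F(z)=|z|^2-\min_\lambda h(z,\lambda),\qquad f_{ij}=s_i-s_j.
\end{align*}
The function $F$ is continuous, and $F(z)\ge|z|^2/2-2\E\sigma^2$. We call $\theta^\ast=(z^\ast,\lambda^\ast)$ an \emph{optimal pair} if $z^\ast$ minimizes $F$ and $\lambda^\ast$ minimizes $h(z^\ast,\cdot)$. The model is \emph{regular} if there are finitely many optimal pairs and each satisfies two conditions.
\begin{itemize}
\item[(R1)] For $i\ne j$, the gradient $\nabla_xf_{ij}(x;\theta^\ast)$ is nonzero wherever $f_{ij}(x;\theta^\ast)=0$. The set of $x$ at which three scores coincide has zero $(D-1)$-dimensional measure.
\item[(R2)] The Hessian $H=\nabla^2h(\theta^\ast)$ satisfies $H_{\lambda\lambda}\succ0$ and $Q\prec2I$, where $Q=H_{zz}-H_{z\lambda}H_{\lambda\lambda}^{-1}H_{\lambda z}$.
\end{itemize}
The Hessian exists by Lemma \ref{lem_smooth} below. Since $2I-Q$ is the Hessian of $F$ at $z^\ast$, (R2) is the usual second-order condition. We assume regularity in this section and the next.

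The idea of the proof is as follows. Near the empirical optimum, each host's function is close to a quadratic at distances above $K/N$, so a single cell covers all these distances. At distances below $1/N$, only a few samples can change cluster. In between, there are about $\log K$ dyadic scales. The main difficulty is that the empirical optimum depends on the samples. A union bound over its possible positions would introduce factors of $\log N$, which Lemma \ref{lem_transfer} avoids.

Let $b_i(x)=\nabla_\theta s_i(x;\theta)$ and $W(x)=1+\max_{i,j}|b_i(x)-b_j(x)|$. Define the boundary strip
\begin{align*}
\cB(\theta,t)=\{x:\ |f_{ij}(x;\theta)|\le tW(x)\text{ for some }i\ne j\}.
\end{align*}
If $x\notin\cB(\theta,t)$, then its scores keep the same strict order on the closed ball of radius $t$ about $\theta$. Also, $\cB(\theta',t)\subseteq\cB(\theta,t+|\theta'-\theta|)$. The Hessian computation below follows the one for $k$-means in \cite{pollard}.

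\begin{lemma}
\label{lem_smooth}
Let $\gamma$ be a component of $\rho$ and $h_\gamma=\int\psi\,d\gamma$. Under (R1), for $\theta$ near $\theta^\ast$ and all $t>0$,
\begin{align}
\label{eq_strip}
\int_{\cB(\theta,t)}W^q\,d\gamma\le C_qt.
\end{align}
Moreover, there is a matrix $H_\gamma\succeq0$ such that, as $\theta,\theta'\to\theta^\ast$,
\begin{align}
\label{eq_hessian}
\nabla h_\gamma(\theta')-\nabla h_\gamma(\theta)=H_\gamma(\theta'-\theta)+o(|\theta'-\theta|).
\end{align}
\end{lemma}
\begin{proof}
Write $f=f_{ij}(\cdot;\theta)$ as $(x-x_0)^\top A(x-x_0)+l\cdot x+f_0$, with $A$ symmetric, $x_0$ in the range of $A$, and $l\in\ker A$. The matrix $A$ does not depend on $\theta$, and $x_0,l,f_0$ are continuous in $\theta$.

If $l\ne0$ at $\theta^\ast$, then the constant field $v=l/|l|^2$ satisfies $v\cdot\nabla f=1$. Otherwise, $f_0\ne0$ at $\theta^\ast$ by (R1). Let $P$ be the orthogonal projection onto the range of $A$. Then the field $v=-[P(x-x_0)/2+(I-P)x]/f_0$ satisfies $v\cdot\nabla f=1-f/f_0$. In both cases, for $\theta$ near $\theta^\ast$, the field $v$ is affine with bounded coefficients, and $v\cdot\nabla f\ge1/2$ wherever $|f|\le c$.

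For $u\le c$, let $f_u$ be $f$ truncated to $[-u,u]$, and let $g(x)=e^{-\epsilon|x|^2}$. Integration by parts gives
\begin{align*}
\int_{|f|\le u}g\,dx\le2\int g\,v\cdot\nabla f_u\,dx\le2u\int|\operatorname{div}(gv)|\,dx\le Cu.
\end{align*}
The bound $Cu$ is trivial for $u>c$. Choose $\epsilon$ so that the density of $\gamma$ is at most $Cg^2$. Since $W\le C(1+|x|)$, the shell $r\le|x|<r+1$ contributes at most $C_q(r+1)^{q+1}e^{-\epsilon r^2}t$ to Eqn. \ref{eq_strip}. Summing over $r=0,1,\ldots$ proves that bound.

In particular, ties have measure zero, and $\nabla h_\gamma=\int\nabla_\theta\psi\,d\gamma$. Put $t=|\theta'-\theta|$. The difference $\nabla_\theta\psi(x;\theta')-\nabla_\theta\psi(x;\theta)$ is bounded by $W$ and supported in $\cB(\theta,t)$. Fix $\epsilon'>0$. By the shell estimate, the exterior of a large ball contributes at most $\epsilon't$ to its integral. Inside the ball, the surfaces $f_{ij}(\cdot;\theta)=u$ are smooth and vary smoothly with $(\theta,u)$ near $(\theta^\ast,0)$. By the coarea formula and (R1), a small neighborhood of the compact set of triple ties also contributes at most $\epsilon't$, once $\theta,\theta'$ are close to $\theta^\ast$.

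Near each remaining point, at most two scores compete. Their interface moves in the normal direction by $(b_i-b_j)\cdot(\theta'-\theta)/|\nabla_xf_{ij}|+o(t)$, and $\nabla_\theta\psi$ jumps by $b_i-b_j$ across it. Letting $\epsilon'\to0$ gives Eqn. \ref{eq_hessian}, with the surface integral
\begin{align*}
H_\gamma=\sum_{i<j}\int_{\{s_i=s_j=\psi\}}\frac{(b_i-b_j)(b_i-b_j)^\top}{|\nabla_xf_{ij}|}\,\gamma(x)\,d\mathcal H^{D-1}(x)
\end{align*}
evaluated at $\theta^\ast$.
\end{proof}

We work near one optimal pair at a time, with constants common to all pairs. Let $H_k$ be the Hessian of $\E h_k$ at $\theta^\ast$. Put $\omega_0=1$, and $\omega_k=|\cN_k|/N+1/K$ for $k\ge1$. Then
\begin{align*}
0\preceq H_k\preceq C\omega_kI,\qquad\sum_kH_k=H_0=H,\qquad\sum_k\omega_k=2.
\end{align*}
Fix $0<\kappa\le1/2$ with $I-Q/2\succeq2\kappa I$. We then choose, in this order, a large constant $C_1$, a small constant $\eta$, and a small constant $\delta$. Their requirements appear in the proofs. Bounded values of $N$ can be absorbed into the constants by Theorem \ref{thm_all}, so we assume $N\ge1/\delta$.

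Enclose each $z^\ast$ in the interior of a simplex $S^\ast$ of diameter at most $\delta/(3C_1)$, with these simplices disjoint. Let $\hat z$ minimize $F_0$ over $S^\ast$, let $\hat\lambda$ minimize $h_0(\hat z,\cdot)$, and put $\hat\theta=(\hat z,\hat\lambda)$. Ties are broken lexicographically.

\begin{lemma}
\label{lem_global}
There are a fixed list $\Pi_0$, beginning with the simplices $S^\ast$, and an event $\cE$, determined by the samples alone, with $\PP(\cE^c)\le C_qN^{-q}$. On $\cE$, the following statements hold.
\begin{enumerate}
\item[(a)] All cells of $\Pi_0$ other than the $S^\ast$ are certified at level $P^\ast$.
\item[(b)] For every optimal pair, $|\hat\theta-\theta^\ast|\le\delta$ and $(2\hat z,0)\in\partial h_0(\hat\theta)$.
\item[(c)] For at least one optimal pair, $F_0(\hat z)=P^\ast$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $R>3(\E\sigma^2+1)^{1/2}$. Let $Z$ be the ball $\{|z|\le R\}$ with the interiors of the $S^\ast$ removed. For some $\epsilon>0$, we have $F\ge\min F+4\epsilon$ on a bounded neighborhood of $Z$. Complete $\Pi_0$ by covering $Z$ with simplices that lie in this neighborhood and have diameter at most $\sqrt\epsilon$.

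The function $h_0$ has Lipschitz constant at most $C(1+\sigma)$. Apply the Rosenthal inequality to $\sigma^2$ and to the values of $h_0$ on a finite net. With probability at least $1-C_qN^{-q}$, we have $3\sigma\le R$, and $h_0$ is within any fixed tolerance of $h$ on any fixed compact set. Let $\cE$ be this event. By Eqn. \ref{eq_coercive}, for bounded $z$ the minimizing $\lambda$ stay in a fixed compact set. We can therefore arrange that $|F_0-F|\le\epsilon$ on all the simplices. Then $P^\ast\le\min F+\epsilon$, and (a) follows from Lemma \ref{lem_simplex}(a),(b). A minimizer of $F_0$ has norm at most $\sigma$ and cannot lie in $Z$, which gives (c).

The point $z^\ast$ is the only minimizer of $F$ in $S^\ast$, and $\lambda^\ast$ is unique by convexity and (R2). For a small enough tolerance, $\hat\theta$ is therefore within $\delta$ of $\theta^\ast$, and $\hat z$ is interior to $S^\ast$. The convex function $\min_\lambda h_0(z,\lambda)$ is touched from above at $\hat z$ by $|z|^2-F_0(\hat z)$. Its subgradient there must be $2\hat z$, which proves (b).
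\end{proof}

The last argument also gives $\nabla h(\theta^\ast)=(2z^\ast,0)$. In particular, the open region where $s_i(\cdot;\theta^\ast)$ is the unique largest score has $\rho$-measure $p_i>0$.

For $0\le k\le K$, let $\cG_k(\theta,t)$ be the event that both of the following hold, where $C_0$ is a large constant.
\begin{itemize}
\item[(G1)] $N^{-1}\sum_{n\in\cN_k}W(x_n)^2\,\mathbf 1\{x_n\in\cB(\theta,2t)\}\le C_0\omega_kt$.
\item[(G2)] $|v''-v'-H_k(\theta''-\theta')|\le\eta\omega_kt$ for all $\theta',\theta''$ within $2t$ of $\theta$, and all $v'\in\partial h_k(\theta')$, $v''\in\partial h_k(\theta'')$.
\end{itemize}
Samples outside $\cB(\theta,2t)$ cancel in $v''-v'$. The event is thus determined by the indices and values of the samples in this strip.

\begin{lemma}
\label{lem_fixed}
For deterministic $\theta$ with $|\theta-\theta^\ast|\le2\delta$, and $0<t\le\delta$, we have $\PP(\cG_k(\theta,t)^c)\le C_q(N\omega_kt)^{-q}$.
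\end{lemma}
\begin{proof}
We may assume $N\omega_kt\ge1$. Fix a small $\epsilon>0$. Let $\phi$ be any function bounded in norm by $W^2$ and supported in $\cB(\theta,3t)$. By Eqn. \ref{eq_strip} and the Rosenthal inequality, the $2q$-th central moment of $\sum_{n\in\cN_k}\phi(x_n)$ is at most $C_q(N\omega_kt)^q$. Hence $N^{-1}\sum_{n\in\cN_k}\phi(x_n)$ is within $\epsilon\omega_kt$ of its mean, except with probability $C_q(N\omega_kt)^{-q}$. This gives (G1).

Take an $\epsilon t$-net, of bounded size, in the ball of radius $2t$ about $\theta$. At each net point $\theta'$, apply the same estimate to
\begin{align*}
\nabla_\theta\psi(x;\theta')-\nabla_\theta\psi(x;\theta)\qquad\text{and}\qquad W(x)\mathbf 1\{x\in\cB(\theta',\epsilon t)\}.
\end{align*}
For small $\delta$, Eqn. \ref{eq_hessian} shows that the first normalized sum is within $2\epsilon\omega_kt$ of $H_k(\theta'-\theta)$. The second is at most $C\epsilon\omega_kt$ by Eqn. \ref{eq_strip}. It bounds the distance from $\nabla h_k(\theta')$ to every subgradient at every point within $\epsilon t$ of $\theta'$. Taking $\epsilon$ to be a small multiple of $\eta$ gives (G2).
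\end{proof}

We call the numbers $t=2^{-j}\delta\ge1/N$, $j\ge0$, the \emph{scales}. For each scale, let $\theta_t$ be a nearest point to $\hat\theta$ in the grid $\theta^\ast+(t/\sqrt d)\mathbb Z^d$. Then $|\theta_t-\hat\theta|\le t/2$. We now show that Lemma \ref{lem_fixed} remains true at these random points. The argument counts nearly stationary grid points, in the manner of the Kac-Rice method.

\begin{lemma}
\label{lem_transfer}
For every scale $t$ and $0\le k\le K$,
\begin{align*}
\pi_k(t):=\PP\big(\cE\cap\cG_k(\theta_t,t)^c\big)\le C_q(N\omega_kt)^{-q}.
\end{align*}
\end{lemma}
\begin{proof}
Only grid points within $2\delta$ of $\theta^\ast$ matter. At $t=\delta$ their number is bounded, and Lemma \ref{lem_fixed} suffices. Let $t<\delta$, and put $\Phi(\theta)=\nabla h_0(\theta)-(2z,0)$, which is almost surely defined at all grid points. If $\cE$ and $\cG_0(\theta_{2t},2t)$ hold, then (G2) and Lemma \ref{lem_global}(b) give $|\Phi(\theta_t)|\le C_2t$, for a constant $C_2\ge1$. Therefore
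\begin{align}
\label{eq_recursion}
\pi_k(t)\le\pi_0(2t)+\sum_\theta\PP\big(\cG_k(\theta,t)^c,\ |\Phi(\theta)|\le C_2t\big),
\end{align}
where the sum is over the grid. It suffices to bound this sum by $C_q(N\omega_kt)^{-q}$. The case $k=0$ then follows by summing a geometric series, and the other cases follow because $\omega_k\le2$.

The map $\E\Phi$ vanishes at $\theta^\ast$. Its derivative there is $H-\operatorname{diag}(2I,0)$, which is invertible by (R2). Hence $|\E\Phi(\theta)|\ge cr$, where $r=|\theta-\theta^\ast|$. There are boundedly many grid points with $cr\le2C_2t$, and Lemma \ref{lem_fixed} handles them.

Fix any other grid point. Split the sample indices into two halves, and write $\Phi(\theta)-\E\Phi(\theta)=Z_1+Z_2$ for their centered contributions. The inequality $|\Phi(\theta)|\le C_2t$ forces $|Z_1|\ge cr/4$ or $|Z_2|\ge cr/4$. We treat the first case, the second being the same.

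Condition on all samples of the first half, and on the indices and values of those samples of the second half that lie in $\cB(\theta,2t)$. This determines both $Z_1$ and $\cG_k(\theta,t)$. The remaining samples are independent, with laws $\rho_n$ conditioned on the complement of the strip. The strip has probability at most $C\delta$. By the Hoeffding inequality, at least $N/4$ samples remain, except with probability $Ce^{-cN}$.

We check that Eqn. \ref{eq_smallball} applies to their vectors $\nabla_\theta\psi(x_n;\theta)$. The third moments are bounded. Suppose that $\Delta\cdot\nabla_\theta\psi(x;\theta^\ast)$ is constant almost everywhere, where $\Delta=(\Delta_z,\Delta_\lambda)$. On the nonempty open region of cluster $i$, this function is $2y_i(x)\cdot\Delta_z+\Delta_{\lambda,i}-\sum_jp_j\Delta_{\lambda,j}$. Since the $L_i$ are invertible, $\Delta_z=0$. All $\Delta_{\lambda,i}$ then equal $\Delta_{\lambda,J}=0$. Thus $\nabla_\theta\psi(x;\theta^\ast)$ has covariance at least $cI$ under each component, and hence under each $\rho_n$. By Eqn. \ref{eq_strip}, moving to $\theta$ and removing the strip changes the covariance by only $O(\delta)$.

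The conditional probability of $|\Phi(\theta)|\le C_2t$ is therefore at most $C\min(1,t\sqrt N)^d$. The Rosenthal inequality also gives $\PP(|Z_1|\ge cr/4)\le C(1+r\sqrt N)^{-2d-2}$. By the Cauchy-Schwarz inequality, the term of Eqn. \ref{eq_recursion} at $\theta$ is at most
\begin{align*}
C\min(1,t\sqrt N)^d\,(1+r\sqrt N)^{-d-1}\,\PP(\cG_k(\theta,t)^c)^{1/2}+Ce^{-cN}.
\end{align*}
The sum of $(1+r\sqrt N)^{-d-1}$ over the grid is at most $C\min(1,t\sqrt N)^{-d}$, and there are at most $CN^d$ terms. Lemma \ref{lem_fixed}, with $2q$ in place of $q$, completes the proof.
\end{proof}

Let $T_k$ be the smallest scale such that $\cG_k(\theta_t,t)$ holds at every scale $t\ge T_k$. Set $T_k=\infty$ if there is none, and write $T=T_0$. Summing Lemma \ref{lem_transfer} gives, at every scale $t$,
\begin{align}
\label{eq_tail}
\PP(\cE,\ T_k>t)\le C_q(N\omega_kt)^{-q}.
\end{align}
On $\cE$, put $v_0=(2\hat z,0)$, and choose $v_k\in\partial h_k(\hat\theta)$ with $\sum_kv_k=v_0$. Suppose that $T_k<\infty$ and $|\Delta|\le\delta$. Use (G2) at the smallest scale $t\ge\max(|\Delta|,T_k)$, and integrate along the segment from $\hat\theta$ to $\hat\theta+\Delta$. This gives
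\begin{align}
\label{eq_taylor}
\Big|h_k(\hat\theta+\Delta)-h_k(\hat\theta)-v_k\cdot\Delta-\tfrac12\Delta^\top H_k\Delta\Big|\le2\eta\omega_k(|\Delta|^2+T_k^2).
\end{align}
Similarly, (G1) gives
\begin{align}
\label{eq_count}
\sum_{n=1}^NW(x_n)^2\,\mathbf 1\{x_n\in\cB(\hat\theta,r)\}\le2C_0Nr,\qquad T\le r\le\delta.
\end{align}

\begin{lemma}
\label{lem_local}
There is a random variable $\tau\ge0$ with $\E[\tau\mathbf 1_{\cE}]\le CK^2/N^2$, such that the following hold on $\cE$.
\begin{enumerate}
\item[(a)] For every $r\ge0$, the set $\{z\in S^\ast:|z-\hat z|\ge r\}$ is certified at level $P^\ast+\kappa r^2-\tau$.
\item[(b)] If $|z-\hat z|\le\delta/C_1$, then $F_0(z)\ge P^\ast+\kappa|z-\hat z|^2-T^2$.
\item[(c)] If $T\le r\le\delta/C_1$ and $|z-\hat z|\le r$, then every minimizer $\lambda$ of $h_0(z,\cdot)$ satisfies $|(z,\lambda)-\hat\theta|\le C_1r$.
\end{enumerate}
\end{lemma}
\begin{proof}
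For $k\ge1$, let $\tau_k=2\eta\omega_kT_k^2$ if $T_k<\infty$, and $\tau_k=\delta N^{-1}\sum_{n\in\cN_k}W(x_n)$ otherwise. Put $\tau=\sum_k\tau_k$. Since $\omega_k\ge1/K$ and the smallest scale is below $2/N$, Eqn. \ref{eq_tail} gives $\E[\tau_k\mathbf 1_{\cE}]\le C\omega_kK^2/N^2$. For the part with $T_k=\infty$, we use the Cauchy-Schwarz inequality and Eqn. \ref{eq_tail} with $t=\delta$, $q=4$. Summing over $k$ proves the bound on $\tau$.

Take $\lambda(z)=\hat\lambda-H_{\lambda\lambda}^{-1}H_{\lambda z}(z-\hat z)$ and $\Delta=(z,\lambda(z))-\hat\theta$. Then $\Delta^\top H\Delta=(z-\hat z)^\top Q(z-\hat z)$, and $|\Delta|\le C_1|z-\hat z|$ for large $C_1$. Define the quadratics
\begin{align*}
u_k(z)=h_k(\hat\theta)+v_k\cdot\Delta+\tfrac12\Delta^\top H_k\Delta+2\eta\omega_k|\Delta|^2+\tau_k.
\end{align*}
We have $h_k(z,\lambda(z))\le u_k(z)$ whenever $|\Delta|\le\delta$. For $T_k<\infty$, this is Eqn. \ref{eq_taylor}. For $T_k=\infty$, it holds because $H_k\succeq0$ and any two subgradients of $h_k$ differ by at most $N^{-1}\sum_{n\in\cN_k}W(x_n)$. If $4\eta C_1^2\le\kappa$, then
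\begin{align*}
|z|^2-\sum_ku_k(z)=F_0(\hat z)+(z-\hat z)^\top(I-Q/2)(z-\hat z)-4\eta|\Delta|^2-\tau
\ge P^\ast+\kappa|z-\hat z|^2-\tau.
\end{align*}
This proves (a). The same computation with $k=0$ proves (b), since $F_0(z)\ge|z|^2-h_0(z,\lambda(z))$.

For (c), let $\alpha>0$ be the least eigenvalue of $H_{\lambda\lambda}$. On the sphere $|\lambda-\hat\lambda|=(C_1-1)r$, Eqn. \ref{eq_taylor} gives
\begin{align*}
h_0(z,\lambda)-h_0(z,\hat\lambda)\ge\Big[\frac\alpha2(C_1-1)^2-\|H\|C_1-4\eta(C_1^2+1)\Big]r^2.
\end{align*}
This is positive for large $C_1$ and small $\eta$. By convexity, all minimizers lie inside the sphere.
\end{proof}

We can now prove the main theorem. The use of a bounded number of cells per scale is familiar from second-order branch-and-bound methods \cite{du}.

\begin{theorem}
\label{thm_main}
For a regular model, there are constants $c,C,M_0$ such that the following hold for all $N$ and $K$.
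\begin{enumerate}
\item[(a)] The fixed list $\Pi_0$ satisfies $\E[P^\ast-D_{\Pi_0}^\ast]\le CK^2/N^2$.
\item[(b)] There is a sample-dependent list $\Pi$ such that, with the dual supremum attained,
\begin{align*}
D_\Pi^\ast=P^\ast\ \text{ almost surely},\qquad\E|\Pi|\le C(1+\log K).
\end{align*}
\item[(c)] For every $M\ge M_0$, there is a sample-dependent list with $|\Pi|\le M$ and $\E[P^\ast-D_\Pi^\ast]\le C(1+K^2e^{-cM})/N^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The gap is always at most $\sigma^2$. By the Cauchy-Schwarz inequality, an event of probability $O(N^{-4})$ therefore contributes $O(N^{-2})$ to its expectation. Part (a) follows from Lemmas \ref{lem_cert}, \ref{lem_global}(a), and \ref{lem_local}(a) with $r=0$.

Let $\cE'$ be the part of $\cE$ on which $T\le c_0\delta$ for every optimal pair, where $c_0$ is a small constant. By Eqn. \ref{eq_tail},
\begin{align}
\label{eq_moments}
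1-\PP(\cE')\le C_qN^{-q},\qquad\E[(NT)^q\mathbf 1_{\cE'}]\le C_q.
\end{align}
For (b), outside $\cE'$ we use the exact list of Theorem \ref{thm_all}. This contributes $O(1)$ to $\E|\Pi|$. On $\cE'$, we place further simplices in front of $\Pi_0$. For each optimal pair, put
\begin{align*}
r_0=4T/\sqrt\kappa,\qquad r_1=\min\big(\sqrt{\tau/\kappa},\ \operatorname{diam}S^\ast\big).
\end{align*}
The part of $S^\ast$ with $|z-\hat z|>r_1$ is empty or is certified at level $P^\ast$ by Lemma \ref{lem_local}(a). It remains to cover the ball of radius $r_1$ about $\hat z$.

For each $r=r_1/2,r_1/4,\ldots$ with $r\ge r_0$, cover the annulus $r\le|z-\hat z|\le2r$ by at most $C$ simplices that meet it and have diameter at most $\sqrt\kappa\,r/4$. Their vertices are at distance between $r/2$ and $3r\le\delta/C_1$ from $\hat z$. By Lemmas \ref{lem_simplex}(b) and \ref{lem_local}(b), they are certified at level
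\begin{align*}
P^\ast+\kappa r^2/4-T^2-\kappa r^2/16\ge P^\ast.
\end{align*}
Since $T\ge1/N$, there are at most $\frac12\log_2(1+N^2\tau)$ annuli. By the Jensen inequality, their expected number is at most $C(1+\log K)$.

The uncovered part lies within $2r_0$ of $\hat z$. Enclose it in a simplex $S$ lying within $2mr_0$ of $\hat z$. By Lemma \ref{lem_local}(c), there is a box $\Lambda$ as in Lemma \ref{lem_simplex}(c), with $S\times\Lambda$ within distance $CT$ of $\hat\theta$. Here $CT\le\delta$ by the choice of $c_0$. By Eqn. \ref{eq_count}, all but $CNT$ samples have $\psi(x_n;\cdot)$ affine on $S\times\Lambda$. Thus $S$ is covered by at most $C(NT)^{d(m+1)}$ simplices certified at level $P^\ast$. This number has bounded expectation by Eqn. \ref{eq_moments}. Lemma \ref{lem_cert} now gives (b).

For (c), use $\Pi_0$ outside $\cE'$. On $\cE'$, stop after at most $j$ annuli, and enclose the remaining ball in one simplex of diameter at most $C\max(2^{-j}r_1,r_0)$. By Lemma \ref{lem_simplex}(b), it is certified at level $P^\ast-C(4^{-j}\tau+T^2)$. The list has at most $C(j+1)$ members. Choose the largest $j$ allowed by $M$ and take expectations.
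\end{proof}

Certificates for $K=N$ can be added up over any grouping of the samples. Hence one list with $\E|\Pi|\le C(1+\log N)$ gives zero gap for all allocations at once, including those chosen after seeing the data.

\section{Lower Bound}
\label{sec_lower}

In this section, we show that Theorem \ref{thm_main} is sharp, even for statistically identical hosts. We assume that $\rho_n=\rho$ for all $n$, that every host has $N/K$ samples, that the numbers $p_iN$ are integers, and that $Q\ne0$ at every optimal pair. Section \ref{sec_examples} gives such a model. We take $\eta$ small enough that $8\eta(C_1^2+1)\le\|Q\|$.

On $\cE$, choose an optimal pair with $F_0(\hat z)=P^\ast$. Let $w$ be a unit eigenvector of $Q$ for its largest eigenvalue, and put $z(t)=\hat z+tw$. The transportation polytope $\Omega_p$ has integral vertices, so $\cost(\cdot,z(t))$ has an integral minimizer $a^t$ on it. We make these choices without reference to the allocation. By Eqn. \ref{eq_square}, $\bar z(a^0)=\hat z$.

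Consider any list and any multipliers with dual value at least $P^\ast-\epsilon$. For every $z$,
\begin{align*}
P^\ast-\epsilon\le\sum_k\cL_k(a^0,z)=P^\ast+|z-\hat z|^2+\xi\cdot(z-\hat z).
\end{align*}
Hence $|\xi|\le2\sqrt\epsilon$. The nonnegative functions $\ell_k(t)=\cL_k(a^0,z(t))-\inf\cL_k$ therefore satisfy
\begin{align}
\label{eq_slack}
\sum_k\ell_k(t)\le4t^2,\qquad t\ge\sqrt\epsilon.
\end{align}

\begin{lemma}
\label{lem_hosts}
There are constants $c_3,C_3$ such that, for large $N$, the following holds with probability at least $1/2$. For all lists and multipliers as above, and every scale $t$ with
\begin{align}
\label{eq_range}
C_3\max(1/N,\sqrt\epsilon)\le t\le c_3K/N,
\end{align}
at least $cNt$ hosts satisfy $\ell_k(t)\ge ct/N$.
\end{lemma}
\begin{proof}
By exchangeability, we may draw the samples first and then allocate them uniformly at random. For large $C_3$ and $N$, with probability at least $3/4$, the event $\cE$ holds and $T\le C_3/N$ for all optimal pairs. Fix such samples. We require $c_3\le\delta/C_1$.

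Let $I_t$ be the set of samples with different labels in $a^0$ and $a^t$. By complementary slackness and Lemma \ref{lem_local}(c), these samples lie in $\cB(\hat\theta,C_1t)$. Eqn. \ref{eq_count} gives
\begin{align}
\label{eq_moved}
|I_t|\le\sum_{n\in I_t}W(x_n)^2\le CNt.
\end{align}
Let $\hat\theta+\Delta$ consist of $z(t)$ and a minimizing $\lambda$. Then $|\Delta|\le C_1t$ and $\Delta^\top H\Delta\ge\|Q\|t^2$. By Eqns. \ref{eq_square} and \ref{eq_taylor},
\begin{align*}
\cost(a^0,z(t))-\cost(a^t,z(t))=h_0(\hat\theta+\Delta)-h_0(\hat\theta)-v_0\cdot\Delta\ge\|Q\|t^2/4.
\end{align*}

For $n\in I_t\cap\cN_k$, let $G_n/N$ be the decrease in $\cL_k(a^0,z(t))$ when sample $n$ alone receives its label from $a^t$. Then $\ell_k(t)\ge G_n/N$. In the sum of the $G_n$, the terms containing $\nu$ cancel, because the cluster sizes are preserved. The terms containing $\xi$ total at most $CNt\sqrt\epsilon$ in absolute value. For large $C_3$, we obtain $\sum_{n\in I_t}G_n\ge\|Q\|Nt^2/8$.

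The label changes form a directed multigraph on the $J$ clusters with equal in-degrees and out-degrees. Decompose it into cycles of length at most $J$. The changes in one cycle $\Gamma$ preserve the sizes, so they cannot lower the cost at $\hat z$. Since $2|y_i(x)-y_j(x)|\le W(x)$, it follows that
\begin{align*}
\sum_{n\in\Gamma}G_n\le(t+|\xi|/2)\sum_{n\in\Gamma}W(x_n)\le2t\sum_{n\in\Gamma}W(x_n).
\end{align*}
There are at most $CNt$ cycles. For a small constant $c_1$, those with total gain at least $c_1t$ therefore contribute at least $\|Q\|Nt^2/16$. If their number is $B$, then the Cauchy-Schwarz inequality and Eqn. \ref{eq_moved} bound their contribution by $2t(JB\cdot CNt)^{1/2}$. Hence $B\ge c_2Nt$, where $c_2$ does not depend on $c_3$. Each of these cycles contains a sample with $G_n\ge c_1t/J$.

It remains to see that these samples occupy many hosts. The set $I_t$ depends on neither the allocation nor the multipliers. The expected number of its pairs that share a host is at most $|I_t|^2/K$. By the Markov inequality, there are more than $c_2Nt/2$ such pairs with probability at most $CNt/K$. For small $c_3$, the sum of these probabilities over the scales in $[C_3/N,c_3K/N]$ is at most $1/4$. Outside this event, the selected samples occupy at least $c_2Nt/2$ hosts at every scale. The overall probability is at least $(3/4)^2>1/2$.
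\end{proof}

\begin{theorem}
\label{thm_lower}
Under the assumptions of this section, there are constants $c,C$ such that, with probability at least $1/2$,
\begin{align*}
P^\ast-D_\Pi^\ast\ge e^{-CM}K^2/N^2
\end{align*}
for all $1\le M\le c\log K$ and all lists $\Pi$ with $|\Pi|\le M$.
\end{theorem}
\begin{proof}
For small $c$, the claim is empty unless $K$, and hence $N$, is large. Assume the event of Lemma \ref{lem_hosts}, and take multipliers with dual value at least $P^\ast-\epsilon$. Each simplex meets the ray $z(t)$ in an interval. After deleting at most $2M$ points, the ray consists of at most $2M+1$ intervals, each contained in one cell.

Suppose that one of these intervals contains $j\ge3$ scales satisfying Eqn. \ref{eq_range}. Let $t_0$ and $t_1$ be the smallest and the largest. On $[t_0,t_1]$, the function $\ell_k$ is quadratic, so $\ell_k(t)/t^2$ is a quadratic in $t_0/t\in[0,1]$. Lagrange interpolation at the nodes $1,1/2,1/3$ gives
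\begin{align*}
U_k:=\max_{t_0\le t\le t_1}\frac{\ell_k(t)}{t^2}\le C\,\frac{\ell_k(t_0)+\ell_k(2t_0)+\ell_k(3t_0)}{t_0^2}.
\end{align*}
Thus $\sum_kU_k\le C$ by Eqn. \ref{eq_slack}. On the other hand, for each of the $j$ scales $t$, Lemma \ref{lem_hosts} gives at least $cNt$ hosts with $U_k\ge c/(Nt)$. The intervals $(c/(2Nt),c/(Nt))$ are disjoint, so
\begin{align*}
\sum_kU_k=\int_0^\infty|\{k:U_k>u\}|\,du\ge jc^2/2.
\end{align*}
Hence $j\le C$, and at most $CM$ scales satisfy Eqn. \ref{eq_range}. This implies $\max(1/N,\sqrt\epsilon)\ge e^{-CM}K/N$. If $M\le c\log K$ with $c$ small, then the right side exceeds $1/N$. Therefore $\epsilon\ge e^{-2CM}K^2/N^2$.
\end{proof}

For large $K$, the least expected number of simplices giving zero gap is thus $\Theta(\log K)$. For each fixed $M\ge|\Pi_0|$ and large $K$, the least expected gap is $\Theta(K^2/N^2)$.

\section{Examples}
\label{sec_examples}

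In this section, we compare the two duals on explicit instances. In both, $J=2$, $p_1=p_2=1/2$, and $L_1=L_2=I$.

The first instance disproves the theorem of \cite{ma}. Let $D=1$, and let each host store any number of copies of the four samples $-1,0,0,1$. The total variance is $1/2$. Two clusters of equal size have means $\pm\mu$, and the largest possible $|\mu|$ is $1/2$. Hence $P^\ast=1/4$.

Now let every host form the clusters $\{-1\}$ and $\{0,0,1\}$, with local means $-1$ and $1/3$. The cost is $1/6$. Reflecting the line and exchanging the labels produces four configurations of this cost. Over these four, the residual of every relaxed constraint averages to zero. For any constant $\nu_i$ and linear $g_k$, one of them therefore has Lagrangian value at most $1/6$. Thus
\begin{align*}
P^\ast-D^\ast\ge1/12
\end{align*}
for arbitrarily large $N$ and every $K$. This remains true if the local means are confined to the range of the data. The proof in \cite{ma} bounds a randomized dual above by $D^\ast$. That step overlooks that the size multipliers of the randomized dual may depend on the local means.

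The second instance is an equal mixture of the Gaussians with means $\pm\alpha e_1$ and covariance $I$. Here $D\ge2$, $e_1,e_2,\ldots$ are the coordinate vectors, and $\alpha>0$ is arbitrary, so the overlap can be as strong as desired. Put $u=(z^{(1)}-z^{(2)})/\sqrt2$ and $u'=(z^{(1)}+z^{(2)})/\sqrt2$. Then
\begin{align*}
\psi=2u'\cdot x-|x|^2+|2u\cdot x+\lambda_1/2|.
\end{align*}
By symmetry, $\lambda_1=0$ is optimal. Let $\varphi(s)=\E|s+Z|$ for a standard normal variable $Z$. For $u\ne0$,
\begin{align*}
F=D+\alpha^2+|u'|^2+\big(|u|-\varphi(s)\big)^2-\varphi(s)^2,\qquad s=\alpha u_1/|u|.
\end{align*}
The function $\varphi$ is even, and $\varphi'(s)>0$ for $s>0$. So the only minimizers are $u'=0$, $u=\pm\varphi(\alpha)e_1$, and $F$ grows quadratically at both. The interface is the hyperplane orthogonal to $e_1$, on which the density is positive. Hence the model is regular. Also $Q\ne0$, because $\E|u\cdot x|$ has positive second derivative in the direction $e_2$. Theorem \ref{thm_main} applies, and so does Theorem \ref{thm_lower} for identical hosts.

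Now let each of two hosts store $N/2$ samples from one component, which is the arrangement used in the experiments of \cite{ma}. By the uniform convergence in the proof of Lemma \ref{lem_global}, $P^\ast\to D+\alpha^2-\varphi(\alpha)^2$ in probability. In the original dual, a nonzero linear $g_k$ gives the value $-\infty$, since a host can leave one cluster empty and move its mean to infinity. With $g_k=0$, let each host split its own component by a hyperplane through its mean. Averaging over the two labelings removes the size multipliers, and gives $D^\ast\le D-2/\pi+o(1)$ in probability. Therefore
\begin{align*}
P^\ast-D^\ast\ge\alpha^2+2/\pi-\varphi(\alpha)^2-o(1).
\end{align*}
The constant on the right vanishes at $\alpha=0$. With $X=\alpha+Z$, its derivative is
\begin{align*}
2\operatorname{Cov}(|X|,\operatorname{sgn}X)=2\operatorname{Cov}\big(|X|,\tanh(\alpha|X|)\big)>0.
\end{align*}
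The original gap thus stays bounded away from zero for every $\alpha>0$. On the same samples, Theorem \ref{thm_main} gives an expected gap of $O(N^{-2})$ with a fixed partition, and zero gap with a bounded expected number of cells.

\section{Conclusion}
\label{sec_conclusion}

A large sample alone does not close the duality gap of the Dantzig-Wolfe decomposition for clustering. Piecewise quadratic multipliers close it and keep one subproblem per host. For regular Gaussian mixtures, a fixed partition leaves an expected gap of order at most $K^2/N^2$, and an expected $O(1+\log K)$ cells remove the gap for every $N$. Both orders are optimal for these multipliers. For degenerate mixtures, we have proved only the general bounds of Theorem \ref{thm_all}, and the optimal number of cells remains open.

\end{document}
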